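# Sharp phase diagram for two-layer ReLU neural networks from a width-independent bound on the training trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

How far the weights of a neural network travel during training depends strongly on their initialization. For two-layer ReLU networks, Luo, Xu, Ma and Zhang divided the initializations into linear, critical and condensed regimes according to the relative change of the input weights. They bounded this change from above in the linear regime and, assuming that training succeeds, from below in the condensed regime. We prove matching upper and lower bounds in all three regimes, over infinite time and with no assumption on the outcome of training. The only exception is a wedge inside the condensed regime, where we prove that the exponent depends on the data. The main tool is a global Łojasiewicz inequality with a constant independent of the width. It implies that, for every finite dataset, every gradient flow trajectory has finite length and converges. We also prove convergence to zero loss for general data on one critical ray and in an open part of the condensed regime.

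## 1 Introduction

The same network, trained on the same data, can behave like a linear model or rebuild its features completely, depending on the scale of its initial weights. Consider a two-layer neural network (NN) of width $m$,

$$f(x)=\frac1\alpha\sum_{k=1}^m a_k\sigma(w_k^\top x),\qquad a_k^0\sim N(0,\beta_1^2),\quad w_k^0\sim N(0,\beta_2^2I_d),\tag{1}$$

with $\sigma(z)=\max\{z,0\}$, trained by gradient flow on the square loss. Luo et al. (2021) introduced the parameters $\kappa=\beta_1\beta_2/\alpha$ and $\kappa'=\beta_1/\beta_2$, and the coordinates

$$\gamma=\lim_{m\to\infty}-\frac{\log\kappa}{\log m},\qquad \gamma'=\lim_{m\to\infty}-\frac{\log\kappa'}{\log m}.$$

Their order parameter is the largest relative change of the input weights $w=(w_k)_{k\le m}$ in Euclidean norm,

$$D=\sup_{t\ge0}\mathrm{RD}(t),\qquad \mathrm{RD}(t)=\frac{|w(t)-w^0|}{|w^0|}.$$

They proved that $D\to0$ in the *linear regime*, where $\gamma<1$ or $\gamma'>\gamma-1$. In the *condensed regime*, where $\gamma>1$ and $\gamma'<\gamma-1$, they proved that $D\to\infty$ provided that the empirical risk on the $n$ samples reaches $1/(32n)$. On the boundary, the *critical regime*, their evidence that $D$ has order one is experimental.

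Two difficulties stand in the way of a complete theory. First, outside the linear regime the Gram matrix may degenerate and the loss may stay on long plateaus. The loss is not coercive, so it is not clear that the weights remain bounded, even at a fixed width. Second, training need not succeed, so an argument for general data cannot rely on a small final loss.

We overcome both by bounding the length of the whole trajectory independently of the width, wherever the trajectory ends. Outside the wedge

$$\mathcal W=\{(\gamma,\gamma'):1<\gamma<1-\gamma'\}$$

we obtain $D=m^{S+o(1)}$, where

$$S=\begin{cases}\gamma-1, & \gamma\le1,\ \gamma'\le0,\\ \gamma-1-2\gamma', & \gamma\le1,\ \gamma'\ge0,\\ 2(\gamma-1-\gamma'), & 1\le\gamma\le1+\gamma',\\ (\gamma-1-\gamma')/2, & \gamma\ge1+|\gamma'|.\end{cases}\tag{2}$$

For power-law scalings the bounds match up to constants. In particular, $D$ has order one throughout the critical regime. Inside $\mathcal W$ we prove that $D\to\infty$, with an exponent between $\gamma-1$ and $(\gamma-1-\gamma')/2$, and that both values occur.

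## 2 Related works

The linear regime is well understood (Jacot et al., 2018; Chizat et al., 2019; E et al., 2020; Luo et al., 2021). Our upper bound there uses the standard argument of these works, and E et al. (2020) have estimates of this kind on the line $\gamma=\gamma'$. What we add in that regime is the matching lower bound.

In Chen et al. (2023), the phase diagram is extended to smooth activations. The authors prove that $D$ diverges and that neurons condense in the initial stage, and they conjecture that $D$ has order one in the critical regime. We prove the ReLU form of that conjecture. Early alignment of ReLU neurons is studied in Maennel et al. (2018) and Boursier and Flammarion (2025). The latter also give three data points on which training ends at the least-squares linear fit, for small initializations with $|a_k^0|\ge|w_k^0|$. Our example in the wedge is modelled on theirs.

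Global convergence results in the mean-field scaling (Chizat and Bach, 2018; Wojtowytsch, 2020; Petit et al., 2026) assume some form of convergence of the flow. The first two also need regularity that fails for ReLU on finite data. Unconditional results are known for linearly independent inputs (Chen et al., 2022), weakly correlated inputs (Dana et al., 2025) and orthogonal inputs (Boursier et al., 2022; Town et al., 2026). Our Theorem 3 allows any number of pairwise non-parallel inputs in any dimension. It uses the idea of Chizat and Bach that a few well-placed neurons force an escape from any non-optimal state.

Convergence results for nonsmooth networks usually assume a bounded trajectory (Davis et al., 2020; Eberle et al., 2021). Boundedness is known for linear networks and some other special models (Josz and Li, 2023). Without it, Do et al. (2026) obtain convergence in direction for definable gradient flows. We know of no earlier proof of boundedness for (1) with arbitrary finite data, even at a fixed width. Finally, Lemma A.2 is a continuous-time version of a theorem of Güntürk and Thao (2019) on products of projections.

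## 3 Rescaling and the normalized model

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and let $y\in\mathbb R^n$ be the labels. The data are fixed as $m\to\infty$. Put $b_k=a_k/\sqrt\alpha$, $u_k=w_k/\sqrt\alpha$ and $\theta=(b,u)$. Define

$$z_k=\sigma(Xu_k),\qquad f=\sum_kb_kz_k,\qquad e=f-y,\qquad L=\tfrac12|e|^2.$$

The empirical risk is $L/n$. After time is divided by $n\alpha$, its gradient flow becomes

$$\dot b_k=-\langle e,z_k\rangle,\qquad \dot u_k=-b_k\sum_{i=1}^ne_i\,\xi_{ik}\,x_i.\tag{3}$$

Here $\xi_{ik}=1$ if $u_k^\top x_i>0$, $\xi_{ik}=0$ if $u_k^\top x_i<0$, and $\xi_{ik}\in[0,1]$ otherwise.

A *solution* is a locally absolutely continuous curve satisfying (3) for almost every $t$. This includes Clarke subgradient flows and flows with any fixed convention $\sigma'(0)\in[0,1]$. The right-hand side is upper semicontinuous with compact convex values, so solutions exist locally (Filippov, 1988). They are global by (9) below. They need not be unique, and our results hold for all of them.

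Write $b_k=\mu\bar a_k/\sqrt m$ and $u_k=\nu\bar w_k/\sqrt m$, where

$$\mu=\sqrt{m\kappa\kappa'}=m^{(1-\gamma-\gamma')/2+o(1)},\qquad \nu=\sqrt{m\kappa/\kappa'}=m^{(1-\gamma+\gamma')/2+o(1)}.\tag{4}$$

Then $\bar a_k^0$ and $\bar w_k^0$ are standard Gaussian, so $\mu$ and $\nu$ measure the initial norms of the two layers. The rescaling leaves $\mathrm{RD}$ unchanged. We also set

$$s=\frac1{\mu\nu}=\frac1{m\kappa},\qquad M=\max\{1,\mu,\nu\},\qquad D_*=\frac{1+\mu M}{\nu M^3}.\tag{5}$$

## 4 Phase diagram

### 4.1 Intuitive scaling analysis

The following heuristic explains $D_*$ and is not used in the proofs. While the data are being fitted, the derivative of the output with respect to $\theta$ has size $M$. The parameters therefore move by $1/M$, in a time of order $1/M^2$. By (3), the speed of $u$ is about $|b|\approx\mu+1/M$. Hence $u$ moves by $(\mu+1/M)/M^2=\nu D_*$. Substituting (4) gives (2).

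This reasoning ignores plateaus. It also supposes that a fixed fraction of the neurons takes part in the fit, which can be false in $\mathcal W$.

### 4.2 Results for general two-layer ReLU NNs

**Theorem 1\*** (informal statement of Theorem 1). *Every trajectory converges. Its length is bounded in terms of the data, the initial loss and the initial norm of the input layer.*

**Theorem 2\*** (informal statement of Theorem 2). *With high probability, $D\gtrsim D_*$ on the whole diagram, and $D\asymp D_*$ for power-law scalings outside $\mathcal W$.*

The table compares the bounds for some common scalings. Antisymmetric initialization is used when $\gamma\le1/2$.

| Scaling | $(\gamma,\gamma')$ | Luo et al. (2021) | Theorem 2 |
|---|---|---|---|
| LeCun, He | $(1/2,1/2)$ | $D\lesssim m^{-1}\log m$ | $D\asymp m^{-3/2}$ |
| Neural tangent kernel | $(1/2,0)$ | $D\lesssim m^{-1/2}\log m$ | $D\asymp m^{-1/2}$ |
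| Xavier, mean-field | $(1,0)$ | experiments | $D\asymp1$ |
| Small initialization | $(7/4,0)$ | conditional lower bound | $D\asymp m^{3/8}$ |

### 4.3 Critical and condensed regimes

On the critical ray $\gamma=1$, $\gamma'<0$, and in $\mathcal W$, the output layer is much larger than the input layer. A neuron then turns at a speed proportional to $|\bar a_k^0|$. Since the Gaussian density is positive at zero, some neurons stay almost at their initial positions long after the typical ones have aligned.

Near the critical ray, this reserve lasts long enough to drive the loss to zero (Theorem 3). When a small reserve has to fit part of the data, it must travel unusually far. When the reserve is empty, training can fail (Theorem 4).

## 5 Theoretical regime characterization

A *cell* $F$ is a nonempty set consisting of all $v\in\mathbb R^d$ with a given sign vector $\operatorname{sign}(Xv)\in\{-,0,+\}^n$. Let $\Sigma_F$ be the diagonal $0$–$1$ matrix marking the positive signs. Let $P_F$ be the orthogonal projection onto the vectors orthogonal to every $x_i$ of sign $0$. Put $A_F=\Sigma_FXP_F$, so that $\sigma(Xv)=A_Fv$ on $F$.

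For a family $\mathcal I$ of cells, possibly empty, let $V(\mathcal I)=\sum_{F\in\mathcal I}\operatorname{range}A_F$. These subspaces form a finite collection $\mathcal V$. Writing $\Pi$ for orthogonal projection, define the finite set

$$\mathcal C=\{\tfrac12|\Pi_{V^\perp}y|^2:V\in\mathcal V\}.$$

**Theorem 1** (finite length). *For any $X$, $y$ and $R\ge1$ there is $C=C(X,y,R)$ with the following property. Consider a solution of (3), of any width, with*

$$|e(0)|\le R,\qquad \sum_k\big(|u_k^0|^2-(b_k^0)^2\big)_+\le R^2.$$

*(a) For all $0\le t\le t'<\infty$,*

$$\int_t^{t'}|\dot\theta|\le C\,\big(L(t)-L(t')\big)^{1/(2n+2)}.$$

*(b) The solution converges to a stationary point, and $L(\infty)\in\mathcal C$.*

*(c) $L(t)-L(\infty)=O(t^{-1-1/n})$, with an implied constant that may depend on the solution.*

The remaining results concern Gaussian initialization.

**Assumption 1.** We have $y\ne0$, and the $n$ functions $v\mapsto\sigma(v^\top x_i)$ are linearly independent.

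**Assumption 2.** The limits $\gamma$ and $\gamma'$ exist. If $\gamma\le1/2$, antisymmetric initialization is used: half of the neurons are drawn independently, and each is duplicated with the opposite output weight.

**Remark 1.** The independence in Assumption 1 is equivalent to positive definiteness of the Gram matrix $K^{[a]}$ of Luo et al. (2021). It holds for nonzero, pairwise non-parallel inputs, since each function then has its own kink. Assumption 2 is also taken from that paper.

**Theorem 2** (sharp phase diagram). *Let Assumptions 1 and 2 hold, and let $\delta,\epsilon\in(0,1)$. There is $C$, independent of $m$, such that for large $m$, with probability at least $1-\delta$, every solution satisfies the following.*

*(a) $D\ge D_*/C$. In the condensed regime, also $\mathrm{RD}(\infty)\ge D_*/C$.*

*(b) If $\min\{\mu,s\}$ stays bounded as $m\to\infty$, then $D\le CD_*$.*

*(c) If $(\gamma,\gamma')\notin\mathcal W$, then $m^{S-\epsilon}\le D\le m^{S+\epsilon}$, with $S$ given by (2).*

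*(d) If $(\gamma,\gamma')\in\mathcal W$, then $s/C\le D\le C/\nu$.*

**Remark 2.** In the condensed regime $D_*\to\infty$, so (a) removes the trainability assumption from the theorem of Luo et al. The hypothesis of (b) is automatic outside the closure of $\mathcal W$. It also holds on the boundary of $\mathcal W$ when $\kappa\asymp m^{-\gamma}$ and $\kappa'\asymp m^{-\gamma'}$. For such scalings, $D\asymp1$ on the entire critical boundary.

**Theorem 3** (zero loss beyond the linear regime). *Let Assumptions 1 and 2 hold. There is $c_0>0$, depending only on the data, such that if*

$$\gamma'<0,\qquad 1\le\gamma<1+c_0\min\{1,|\gamma'|\},$$

*then, with probability tending to one, every solution converges to a point with zero loss.*

**Theorem 4** (dependence on the data in the wedge). *Let $(\gamma,\gamma')\in\mathcal W$. There are $c,C>0$ such that the following hold for every solution, with probability tending to one.*

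*(a) For the single data point $x=y=1$, we have $D\le Cs$.*

*(b) Let $x_1=(1,0,1)$, $x_2=(\frac12,\frac12,1)$, $x_3=(0,1,1)$ and $y=(1,\frac12,1)$. If $\gamma<2$, then*

$$D\ge c\min\{1/\nu,\ s^{5/2}/\log^2m\}.$$

*(c) For the data in (b), if $\gamma>2$, then $L(\infty)=1/12$.*

**Remark 3.** Part (a) attains the lower bound of Theorem 2(d). Part (b) attains the upper bound when $4(\gamma-1)>|\gamma'|$. Both datasets satisfy the data assumptions of Luo et al. (2021), and (c) shows that their trainability assumption can fail. Their arXiv version also states, without proof, a proposition on "$a$-lazy training" that would give $D\lesssim s\log m$ and zero loss throughout $\mathcal W$. Parts (b) and (c) disprove these two conclusions.

We close the section with an outline of the proofs. For Theorem 1, we group neurons by cell. A small gradient forces the residual to be almost orthogonal to the ranges of the cells with large output weights, while the other cells contribute little output. A gap between the two groups yields the Łojasiewicz inequality. Lower bounds on $D$ come from neurons aligned with the residual, which keep growing while the residual changes little. For Theorem 3, the residual has bounded total variation, so this growth is needed only a bounded number of times. Once the loss is below the smallest positive element of $\mathcal C$, Theorem 1 forces it to zero.

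## 6 Conclusions and discussion

We have determined the order of the relative change of the input weights outside $\mathcal W$, and shown that no formula independent of the data holds on $\mathcal W$. The classification into three regimes now holds without any assumption on the outcome of training.

Several questions remain. Our constants come from the hyperplane arrangement of the inputs and are not explicit, and $c_0$ may be very small. We do not decide whether the loss vanishes for all data on the critical ray $\gamma'=\gamma-1\ge0$. Finally, our results concern the order parameter that defines the condensed regime. They do not show that the final neurons concentrate on finitely many directions.

## Appendix A. Technical lemmas

Constants $c,C>0$ may change from line to line. They never depend on $m$, on time or on the solution. In Appendices A and B they depend only on the data and on $R$. Let $\Lambda=\max\{1,\|X\|\}$, so that $\|A_F\|\le\Lambda$, and let $n_c$ be the number of cells. For every family $\mathcal I$,

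$$|\Pi_{V(\mathcal I)}v|\le C\sum_{F\in\mathcal I}|A_F^\top v|,\tag{6}$$

because both sides are seminorms with the same kernel. Define

$$B_F=\sum_{k:u_k\in F}b_k^2,\qquad f_F=\sum_{k:u_k\in F}b_kz_k,$$

$$G^2=\sum_k\langle e,z_k\rangle^2+\sum_FB_F|A_F^\top e|^2,\qquad \Gamma=\sum_FB_F|A_F^\top e|.$$

For $\tau>0$, let $V_\tau=V(\{F:B_F\ge\tau^2\})$ and $g_\tau=\sum_{F:B_F<\tau^2}f_F$. Since $f_F\in\operatorname{range}A_F$, we have $f-g_\tau\in V_\tau$.

The first lemma collects known facts: the projection formula for stratified functions (see Davis et al., 2020) and the balancedness law (Du et al., 2018).

**Lemma A.1** (dynamics on cells). *For almost every $t$, with $F$ the cell of $u_k(t)$,*

$$\dot u_k=-b_kA_F^\top e,\qquad \dot z_k=A_F\dot u_k.\tag{7}$$

*With $p=\sum_k\dot b_kz_k$, we have*

$$\dot e=-\sum_FB_FA_FA_F^\top e+p,\qquad |p|\le\Lambda|u|G,\qquad -\dot L=G^2=|\dot\theta|^2.\tag{8}$$

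*Each $|u_k|^2-b_k^2$ is constant. For every set $I$ of neurons,*

$$|\theta(t)-\theta^0|\le\sqrt{tL(0)},\qquad \Big|\sum_{k\in I}b_kz_k\Big|\le\Lambda\big(|b_I^0|+|u|\big)|u|.\tag{9}$$

*Proof.* An absolutely continuous function has zero derivative almost everywhere on each level set. Apply this to $u_k^\top x_i$ and $\sigma(u_k^\top x_i)$. It gives $\dot u_k=P_F\dot u_k$ and $\dot z_k=A_F\dot u_k$ almost everywhere. Applying $P_F$ to (3) removes the terms with $u_k^\top x_i=0$, which proves (7). Then (8) follows by differentiating $f$.

Next, $u_k^\top\dot u_k=-b_k\langle e,z_k\rangle=b_k\dot b_k$. This is the conservation law, and it implies $|b_I|\le|b_I^0|+|u|$. Both bounds in (9) now follow from the Cauchy–Schwarz inequality. ∎

**Lemma A.2** (switched linear flows). *Let $\mathcal I$ be a family of cells. Let $B_F(t)\ge0$ be any locally bounded measurable functions, and let $p$ be any locally integrable function. If $\dot v=-\sum_{F\in\mathcal I}B_FA_FA_F^\top v+p$ on $[t_0,t_1]$, then*

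$$\int_{t_0}^{t_1}\sum_{F\in\mathcal I}B_F|A_F^\top v|\le C\Big(|v(t_0)|+\int_{t_0}^{t_1}|p|\Big).$$

*Proof.* Call the left side the cost. We use induction on $|\mathcal I|$, the empty family being trivial. By Duhamel's formula and the triangle inequality, it suffices to treat $p=0$. The component of $v$ orthogonal to $V(\mathcal I)$ is then constant and has no cost, so assume $0\ne v(t_0)\in V(\mathcal I)$. The norm $|v|$ is positive and nonincreasing. By (6), $\max_{F\in\mathcal I}|A_F^\top v|\ge c|v|$. Fix a small $\varepsilon<\min\{c,1\}$.

We divide time into stages. Suppose a stage starts at $t$, and put $\rho=|v(t)|$. Choose $j\in\{1,\dots,n_c+1\}$ so that no number $|A_F^\top v(t)|/\rho$ lies in $(\varepsilon^{j+1},\varepsilon^j]$. Call $F\in\mathcal I$ strong if its number lies above this interval, and weak otherwise. At least one cell is strong. End the stage at the time $t'$ when its cost $J$ reaches $\varepsilon^j\rho/(2\Lambda^2)$, or at $t_1$ if this never happens.

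During the stage $|v-v(t)|\le\Lambda J$, so strong cells satisfy $|A_F^\top v|\ge\varepsilon^j\rho/2$. Since $\frac d{dt}|v|=-\sum_FB_F|A_F^\top v|^2/|v|$, their cost obeys

$$J_{\rm strong}\le2\varepsilon^{-j}\big(|v(t)|-|v(t')|\big).$$

Project $v$ onto the sum of the ranges of the weak cells. Apply the induction hypothesis to this projection, treating the strong terms as forcing. With (6), this gives

$$J_{\rm weak}\le C_1\big(\varepsilon^{j+1}\rho+J_{\rm strong}\big),$$

where $C_1$ does not depend on $\varepsilon$.

In a completed stage, $\varepsilon^{j+1}\rho=2\Lambda^2\varepsilon J$. Choose $\varepsilon\le1/(4\Lambda^2C_1)$. Then

$$J\le2(1+C_1)J_{\rm strong}\le C\big(|v(t)|-|v(t')|\big).$$

There are finitely many stages, because the total cost is finite and $|v|$ has a positive minimum on $[t_0,t_1]$. The bounds for the completed stages telescope, and the last stage costs at most $|v(t_0)|$. ∎

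For the rest of this appendix, let Assumption 1 hold. By compactness,

$$h_0=\min_{|r|=1}\max_{|v|=1}|\langle r,\sigma(Xv)\rangle|\in(0,\Lambda].$$

For each $r\ne0$, fix a unit vector $v_r$ and a sign $\varsigma_r$ with $\varsigma_r\langle r,\sigma(Xv_r)\rangle\ge h_0|r|$. Put $\epsilon_0=h_0/(16\Lambda)$. Since $v\mapsto\sigma(Xv)$ is $\Lambda$-Lipschitz,

$$|v-v_r|\le2\epsilon_0\quad\Longrightarrow\quad\varsigma_r\langle r,\sigma(Xv)\rangle\ge\tfrac34h_0|r||v|.\tag{10}$$

Call neuron $k$ *$r$-aligned* if $\varsigma_rb_k>0$, $u_k\ne0$ and $\varsigma_r\langle r,z_k\rangle\ge\frac34h_0|r||u_k|$.

**Lemma A.3** (growth of aligned neurons). *There is $\delta_0\in(0,\frac12)$, depending only on the data, with the following property. Suppose that $r\ne0$ and $|e+r|\le\delta_0|r|$ on $[t_0,t_0+T]$. Let $I$ be a set of neurons that are $r$-aligned at $t_0$. Then, for $k\in I$,*

$$|u_k(t_0+T)-u_k(t_0)|\ge c\big(|r|T|b_k(t_0)|+|r|^2T^2|u_k(t_0)|\big),\tag{11}$$

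*and*

$$c|r|^2T\sum_{k\in I}b_k(t_0)^2\le L(t_0)-L(t_0+T)\le2|r|^2.\tag{12}$$

*Proof.* Put $\rho=|r|$, $\varepsilon=h_0/(12(n_c+1))$ and $\delta_0=\varepsilon/\Lambda$. Some interval $(\lambda,\lambda+3\varepsilon)\subset[h_0/4,h_0/2]$ contains none of the numbers $|A_F^\top r|/\rho$. For $k\in I$, define

$$\phi=\varsigma_r\langle r,z_k\rangle/\rho-\lambda|u_k|.$$

This is a $2\Lambda$-Lipschitz function of $u_k$, and $\phi(t_0)\ge h_0|u_k(t_0)|/4$.

Consider a time at which $\phi>0$ and $\varsigma_rb_k>0$. Let $F$ be the cell of $u_k$, and put $g=A_F^\top r/\rho$ and $\tilde g=-A_F^\top e/\rho$. From $\phi>0$ we get $|g|>\lambda$, and hence $|g|\ge\lambda+3\varepsilon$. Also $|g-\tilde g|\le\varepsilon$, so $|\tilde g|\ge\lambda+2\varepsilon$. By (7), for almost every such time,

$$\dot\phi\ge\rho|b_k|\big(\langle g,\tilde g\rangle-\lambda|\tilde g|\big)\ge\rho|b_k||\tilde g|\big(|\tilde g|-\varepsilon-\lambda\big)\ge c\rho|b_k|,$$

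$$\varsigma_r\dot b_k=\rho\,\varsigma_r\langle\tilde g,u_k\rangle\ge\rho(\lambda-\varepsilon)|u_k|\ge c\rho\phi.$$

Thus $\phi$ and $\varsigma_rb_k$ increase, and stay positive on the whole interval. Integrating the second inequality and then the first gives (11).

Moreover, $|\dot u_k|=\rho|b_k||\tilde g|\ge c\rho|b_k(t_0)|$. Together with (8) and $|e(t_0)|\le2\rho$, this gives (12). ∎

For $r\ne0$ and $0<\zeta\le1$, define

$$N(r,\zeta)=\{k:\ \zeta\le\varsigma_r\bar a_k^0\le2\zeta,\ \ |\bar w_k^0-v_r|\le\epsilon_0\}.$$

By (10), these neurons are $r$-aligned at time zero.

**Lemma A.4** (initial parameters). *Under Assumptions 1 and 2, the following hold with probability tending to one.*

*(i) $|b^0|\le2\mu$, $\ \nu\sqrt d/2\le|u^0|\le2\nu\sqrt d$, and $|f(0)|\le1/\log m$.*

*(ii) $|N(r,\zeta)|\ge cm\zeta$ for all $r\ne0$ and all $\zeta\in[m^{-1/4},1]$.*

*Proof.* The norm bounds follow from the law of large numbers. If $\gamma>1/2$, then $\mathbb E|f(0)|^2\le Cm\kappa^2$, which decays as a power of $m$. Otherwise $f(0)=0$.

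A given neuron lies in $N(r,\zeta)$ with probability at least $c\zeta$. Products of an interval and a ball form a class of finite VC dimension. Their empirical frequencies therefore deviate from their probabilities by $O(m^{-1/2})$, uniformly and in expectation (Vershynin, 2018, Theorem 8.3.23). Markov's inequality gives (ii). With antisymmetric initialization, apply this to the independent half. ∎

## Appendix B. Proof of Theorem 1

**Proposition B.1** (global Łojasiewicz inequality). *Let $\eta=1/(2n+1)$. At every parameter $\theta$, of any width, with $|e|\le R$ and $\sum_k(|u_k|^2-b_k^2)_+\le R^2$,*

$$\operatorname{dist}(L,\mathcal C)\le CG^{1+\eta}.$$

*Proof.* The left side is bounded, so we may assume that $G$ is below a small constant. We may also assume $G>0$: the argument uses $G$ only as an upper bound, so if $G=0$ it applies with any small positive number in its place.

*Step 1: estimates at a threshold.* The definition of $G$ and the Cauchy–Schwarz inequality give

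$$\sqrt{B_F}\,|A_F^\top e|\le G,\qquad |\langle e,f_F\rangle|\le\sqrt{B_F}\,G,\qquad |f_F|\le\Lambda\sqrt{B_F(B_F+R^2)}.$$

With (6), we obtain for $0<\tau\le1$

$$|\Pi_{V_\tau}e|\le CG/\tau,\qquad |\langle e,g_\tau\rangle|\le C\tau G,\qquad |g_\tau|\le C\tau.\tag{13}$$

*Step 2: choice of the critical value.* Put $r_\tau=\Pi_{V_\tau^\perp}y$. Since $f-g_\tau\in V_\tau$,

$$e+r_\tau=\Pi_{V_\tau}e+\Pi_{V_\tau^\perp}g_\tau,\qquad\text{so}\qquad|e+r_\tau|\le C(G/\tau+\tau).$$

The vectors $\Pi_{V^\perp}y$, $V\in\mathcal V$, form a finite set. Choose a large constant $K$ and a small constant $\tau_0\le1$ so that, for $\tau\in[KG,\tau_0]$, the last bound is less than half the distance between any two distinct vectors of this set. Then $r_\tau$ equals a single vector $r$ for all $\tau\in[KG,\tau_0]$.

Put $v=e+r$. For each such $\tau$ we have $v=f-\Pi_{V_\tau}y$. Hence $v-g_\tau\in V_\tau$, and this subspace is orthogonal to $r$. Taking $\tau=KG$ in (13) gives

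$$|\langle r,v\rangle|=|\langle r,g_{KG}\rangle|=|\langle v-e,g_{KG}\rangle|\le C\big(G|v|+G^2\big).\tag{14}$$

Since $2L-|r|^2=|v|^2-2\langle r,v\rangle$, it follows that

$$\operatorname{dist}(L,\mathcal C)\le C\big(|v|^2+G^2\big).\tag{15}$$

*Step 3: a gap between thresholds.* Let $\tau_j=\tau_0G^{j\eta}$ for $0\le j\le n+1$. Since $(n+1)\eta<1$, all these numbers lie in $[KG,\tau_0]$ when $G$ is small. The $n+2$ subspaces $V_{\tau_j}$ of $\mathbb R^n$ are nested, so $V_{\tau_j}=V_{\tau_{j+1}}$ for some $j\le n$.

Put $g=g_{\tau_{j+1}}$, so that $v-g\in V_{\tau_j}$. By (13) and (14),

$$|v|^2=\langle e,v-g\rangle+\langle e,g\rangle+\langle r,v\rangle\le C\frac G{\tau_j}\big(|v|+\tau_{j+1}\big)+C\tau_{j+1}G+C\big(G|v|+G^2\big).$$

Absorbing the terms that are linear in $|v|$, we get

$$|v|^2\le C\Big(\frac{G^2}{\tau_j^2}+G\frac{\tau_{j+1}}{\tau_j}\Big)\le C\big(G^{2-2n\eta}+G^{1+\eta}\big).$$

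Finally, $2-2n\eta=1+\eta$, and (15) completes the proof. ∎

*Proof of Theorem 1.* We follow the classical length argument of Łojasiewicz (1984). By Lemma A.1, the hypotheses of Proposition B.1 hold at all times. Put $\vartheta=(2n+1)/(2n+2)$, so that $G\ge c\operatorname{dist}(L,\mathcal C)^\vartheta$. Since $\mathcal C$ is finite, the function

$$\Phi(\ell)=\int_0^\ell\operatorname{dist}(x,\mathcal C)^{-\vartheta}\,dx$$

is increasing and Hölder continuous with exponent $1-\vartheta$.

Almost everywhere on $\{t:L(t)\in\mathcal C\}$ we have $\dot L=0$, and hence $G=0$. Almost everywhere on the complement,

$$-\frac d{dt}\Phi(L)=G^2\operatorname{dist}(L,\mathcal C)^{-\vartheta}\ge cG.$$

As $\Phi(L(t))$ is monotone, integration gives (a).

The trajectory therefore has finite length and converges. Along some sequence of times tending to infinity, (3) and (8) hold and $G\to0$. The right-hand side of (3) has closed graph, so the limit is stationary. Proposition B.1 gives $L(\infty)\in\mathcal C$.

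For large $t$, the difference $\ell=L-L(\infty)$ equals $\operatorname{dist}(L,\mathcal C)$. Thus $\dot\ell\le-c\ell^{2\vartheta}$, which gives (c) because $1/(2\vartheta-1)=1+1/n$. ∎

## Appendix C. Proofs of Theorems 2 and 3

If an assertion of these theorems failed, it would fail along a subsequence of widths, with the constant $C$, where there is one, tending to infinity. It therefore suffices to prove the assertions, with probability tending to one, along subsequences on which $\mu$, $\nu$ and $\mu\nu$ converge in $[0,\infty]$. Then $\nu M$ also converges in $[0,\infty]$, and there are three cases.

- **Case A:** $\nu M\to\infty$.
- **Case B:** $M$ is bounded. Here $D_*\asymp1/\nu$.
- **Case C:** $\mu\to\infty$ and $s\ge c$. Here $\nu\to0$ and $D_*\asymp s$.

Constants may now depend on the subsequence. We take $m$ large and work on the event of Lemma A.4. In Cases B and C, Theorem 1 gives

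$$\int_0^\infty G\le C,\qquad \sup_t|u|\le C,\qquad D\le C/\nu.\tag{16}$$

In Case C these three constants depend only on the data.

**Proposition C.1** (lower bound). *In all cases $D\ge cD_*$. If $\nu M\to0$, then also $\mathrm{RD}(\infty)\ge cD_*$.*

*Proof.* Let $T$ be the first time at which $|f|=\delta_0|y|$. Up to this time, Lemma A.3 applies with $r=y$ and $I=N(y,1)$. Hence $T<\infty$ by (12). For $t\le M^{-2}$, (9) gives $|\theta(t)|\le CM$ and

$$|f(t)-f(0)|\le CM|\theta(t)-\theta^0|\le CM\sqrt t.$$

Therefore $T\ge c/M^2$.

Suppose that $\nu M\ge c$. Summing the squares of (11) over $I$ gives

$$|u(T)-u^0|\ge c\Big(\frac\mu{M^2}+\frac\nu{M^4}\Big)\ge c\Big(\frac\mu{M^2}+\frac1{M^3}\Big)=c\nu D_*.$$

Suppose instead that $\nu M\to0$. At any time with $|f|\ge c$, (9) gives $(2\mu+|u|)|u|\ge c$, so $|u|\ge c/M$. Since $|u^0|=o(1/M)$ and $D_*\le2/(\nu M)$, we have $\mathrm{RD}\ge cD_*$ at that time. This applies at $T$.

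It also applies at $t=\infty$ once we know that $L(0)-L(T)\ge c$, because $L(0)\to|y|^2/2$ then forces $|f(\infty)|\ge c$. In Case B, this drop follows from $|u(T)-u^0|\ge c$ and Theorem 1(a). In Case C, (12) gives $L(0)-L(T)\ge c\mu^2T\ge c$. ∎

**Proposition C.2** (linear regime). *In Case A, $L(\infty)=0$ and $D\le CD_*$.*

*Proof.* Fix $K$, and consider the times before $|\theta-\theta^0|$ first reaches $K/M$. At each such time, at most $mK^2/(\epsilon_0\nu M)^2=o(m)$ of the pairs $(b_k,u_k)$ are farther than $\epsilon_0\nu/\sqrt m$ from their initial values.

If $e\ne0$, at least $cm$ neurons of $N(e,1)$ are therefore within this distance. Since $M=\max\{\mu,\nu\}$ for large $m$, each of them has $b_k^2+|u_k|^2\ge M^2/(4m)$. By (10), each also has $|\langle e,z_k\rangle|\ge\frac34h_0|e||u_k|$, so its cell satisfies $|A_F^\top e|\ge\frac34h_0|e|$. Thus $G\ge c'M|e|$, with $c'$ independent of $K$.

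By (8), $\frac d{dt}|e|\le-c'MG\le-(c'M)^2|e|$. The length travelled is therefore at most $|e(0)|/(c'M)$. With $K=3|y|/c'$, the distance $K/M$ is never reached. Hence $e$ decays exponentially, $\int_0^\infty|e|\le C/M^2$, and

$$\sup_t|u-u^0|\le\Lambda\sup_t|b|\int_0^\infty|e|\le C\,\frac{\mu+1/M}{M^2}=C\nu D_*.\qquad∎$$

**Lemma C.3** (neurons in reserve). *In Case C there is $c_1>0$ with the following property. Let $1\le T\le\mu$ and $\zeta=c_1/(sT)$. Then $\zeta\le1$, and for every $r\ne0$, each $k\in N(r,\zeta)$ is $r$-aligned and satisfies $|b_k|\ge|b_k^0|/2$ throughout $[0,T/\mu^2]$.*

*Proof.* Take $c_1\le\inf_m s$, so that $\zeta\le1$. By (3),

$$|\dot{\bar w}_k|\le C(\mu/\nu)|\bar a_k|,\qquad|\dot{\bar a}_k|\le C(\nu/\mu)|\bar w_k|.$$

Consider the times $t\le T/\mu^2$ up to which $|\bar w_k-\bar w_k^0|\le\epsilon_0$ and $|\bar a_k-\bar a_k^0|\le\zeta/2$. Integration gives

$$|\bar w_k-\bar w_k^0|\le C\zeta sT=Cc_1,\qquad |\bar a_k-\bar a_k^0|\le\frac{CT}{s\mu^4}\le\frac{C\zeta}{c_1\mu^2}.$$

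For small $c_1$ and large $m$, these bounds are strictly better than the assumed ones. They therefore hold on the whole interval, and (10) completes the proof. ∎

**Proposition C.4** (large output layer). *There is $q\ge1$, depending only on the data, such that in Case C the condition*

$$s^q=o\big(\min\{\mu,m^{1/4}\}\big)\tag{17}$$

*implies $L(\infty)=0$ and $D\le Cs^{q+1}$.*

*Proof. Step 1: variation of the residual.* By (8) and (16), $\int_0^\infty|p|\le C$. Lemma A.2 then gives

$$\int_0^\infty\Gamma\le C,\qquad\int_0^\infty|\dot e|\le C,\tag{18}$$

with constants depending only on the data.

*Step 2: the loss tends to zero.* Let $\rho_1$ be the smallest nonzero value of $|\Pi_{V^\perp}y|$ over $V\in\mathcal V$. It exists because $\{0\}\in\mathcal V$ and $y\ne0$.

Put $t_0=0$. As long as $|e(t_j)|>\rho_1/2$, let $t_{j+1}$ be the first later time at which $|e-e(t_j)|=\delta_0|e(t_j)|$. Each completed step uses at least $\delta_0\rho_1/2$ of the variation in (18). So fewer than $J$ steps are completed, for an integer $J$ depending only on the data.

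Define $T_0=1$ and $T_{j+1}=T_j+C_2(sT_j)^3$, with $C_2$ a large constant. Since $s\ge c$, induction gives $sT_j\le Cs^{4^j}$ for $j\le J$. Take $q=4^J$. By (17), for $j\le J$ we have $T_j\le\mu$ and $\zeta_j:=c_1/(sT_j)\ge m^{-1/4}$.

Suppose that $t_j\le T_j/\mu^2$ and $|e(t_j)|>\rho_1/2$. Put $r=-e(t_j)$. By Lemmas C.3 and A.4, the neurons of $N(r,\zeta_j)$ are $r$-aligned at $t_j$, and their values $b_k(t_j)^2$ sum to at least $c\mu^2\zeta_j^3$. By (12),

$$t_{j+1}\le t_j+\frac C{\mu^2\zeta_j^3}\le\frac{T_{j+1}}{\mu^2}.$$

Thus every step that starts is completed. The construction must therefore stop at a time $t_*\le T_J/\mu^2$ with $|e(t_*)|\le\rho_1/2$. The smallest positive element of $\mathcal C$ is $\rho_1^2/2$, so Theorem 1(b) gives $L(\infty)=0$.

*Step 3: the input weights.* By (9) and $\nu=1/(s\mu)$, we have $|u|\le Cs^q/\mu$ up to time $t_*$. For $t\ge t_*$ we have $|e|<|y|$, so $u\ne0$.

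For every $\tau>0$, the Cauchy–Schwarz inequality gives $|g_\tau|\le C\tau|u|$. Choose $\tau=c/|u|$ so that $|g_\tau|\le\rho_1/4$. Then $|\Pi_{V_\tau^\perp}y|\le|e|+|g_\tau|<\rho_1$, which forces $y\in V_\tau$. By (6) and (7),

$$\frac12\frac d{dt}|u|^2=-\langle e,f\rangle\le-\langle e,y\rangle\le C\sum_{F:B_F\ge\tau^2}|A_F^\top e|\le\frac{C\,\Gamma}{\tau^2}\le C\,\Gamma|u|^2.$$

Grönwall's inequality and (18) give $\sup_t|u|\le Cs^q/\mu$. Dividing by $\nu$ proves the bound on $D$. ∎

*Proof of Theorem 2.* Part (a) is Proposition C.1, since $\nu M\to0$ in the condensed regime.

Part (b) follows from Proposition C.2 in Case A and from (16) in Case B. In Case C its hypothesis gives $s\asymp1$, so Proposition C.4 applies.

For (c), equations (4) and (5) give $D_*=m^{S+o(1)}$ outside $\mathcal W$. Only the upper bound in Case C remains. That case requires $1\le\gamma\le1-\gamma'$, which leaves two possibilities outside $\mathcal W$.

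- If $\gamma+\gamma'=1$, then $\mu=m^{o(1)}$, and (16) gives $D\le C\mu s=m^{o(1)}D_*$.
- If $\gamma=1$ and $\gamma'<0$, then $s=m^{o(1)}$ and (17) holds. Hence $D\le m^{o(1)}$, as required since $S=0$.

Points of $\mathcal W$ belong to Case C, so (d) follows from (a) and (16). ∎

*Proof of Theorem 3.* Take $c_0=1/(4q)$. The hypothesis gives

$$0\le q(\gamma-1)<\min\{\tfrac14,\ \tfrac12(1-\gamma-\gamma')\}.$$

Thus $\mu\to\infty$ and (17) holds. Apply Proposition C.2 in Case A and Proposition C.4 in Case C. The parameters converge by Theorem 1. ∎

## Appendix D. Proof of Theorem 4

In $\mathcal W$, both $\mu$ and $s$ grow as positive powers of $m$. We are in Case C, so (16) holds.

**Part (a).** The scalar residual obeys $\dot e=-\big(\sum_{u_k>0}(b_k^2+u_k^2)\big)e$, so it stays negative. Neurons with $b_k^0>0$ and $u_k^0>0$ therefore increase in both coordinates. Hence $|e(t)|\le2\exp(-c\mu^2t)$. Since $\frac12\frac d{dt}|u|^2=-e(e+1)\le|e|$, we get $|u|\le C/\mu$ and $D\le Cs$.

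**Parts (b) and (c).** Put $r=-e$, $\mathbf 1=(1,1,1)$ and $r^*=\frac16(1,-2,1)$. Direct computation gives

$$x_2=\tfrac12(x_1+x_3),\quad x_i^\top x_j\ge1,\quad y=\tfrac56\mathbf 1+r^*,\quad X^\top r^*=0,\quad XX^\top\mathbf 1=\tfrac92\mathbf 1.$$

Let $F_+$ be the open cell on which all three preactivations $v^\top x_i$ are positive. By convexity, $\langle r^*,\sigma(Xv)\rangle\ge0$ for all $v$, with equality on $F_+$.

*Step 1: classification of neurons.* Let $I_0=\{k:|\bar a_k^0|\le|\bar w_k^0|\log m/s\}$. Then

$$\mathbb P(I_0\ne\emptyset)\le Cm\log m/s,\qquad\mathbb E|b_{I_0}^0|^2\le C\mu^2(\log m/s)^3.\tag{19}$$

By Markov's inequality, we may assume $|b_{I_0}^0|\le\mu s^{-3/2}\log^2m$.

For $k\notin I_0$ we have $|u_k^0|\le|b_k^0|/(\mu^2\log m)$. By the conservation law, $b_k$ keeps its sign, $|b_k|\ge|b_k^0|/2$ and $|u_k|\le|b_k|$ at all times.

Among these neurons, let $I_-$ contain those with $b_k^0<0$. Let $I_+$ contain those with $b_k^0>0$ and at least one positive initial preactivation. Almost surely, the remaining ones have three negative preactivations and never move. By the law of large numbers, $\mu^{-2}|b_{I_+}^0|^2$ converges in probability to a constant $\pi_0>0$.

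*Step 2: alignment.* Let $t_1=20/(\mu^2\log m)$. On $[0,t_1]$, (9) gives $f=o(1)$, so every $r_i\ge1/4$. For $k\in I_+$, (3) shows that all preactivations are nondecreasing. One of them is positive, so each increases at a rate of at least $b_k^0/8$. Initially they are at least $-\sqrt2\,b_k^0/(\mu^2\log m)$. Hence $u_k(t_1)\in F_+$.

*Step 3: the linear fit.* Fix $T\ge1$ and let $t_2=T/\mu^2$. On $[0,t_2]$, (9) gives $|u|=O(1/\mu)$, so the output of $I_0$ is $o(1)$. Consider the condition

$$r_1>0,\qquad r_3>0,\qquad r_1+r_2/2>0,\qquad r_3+r_2/2>0.\tag{20}$$

It holds on $[0,t_1]$. As long as it holds, it has two consequences.

- By convexity, $\langle r,\sigma(Xv)\rangle\ge0$ for all $v$. So $|b_k|$ and $|u_k|$ do not increase for $k\in I_-$, and the output of $I_-$ is $O(\mu\nu)=o(1)$.
- After $t_1$, each $k\in I_+$ obeys $\dot u_k=b_k\big((r_1+r_2/2)x_1+(r_3+r_2/2)x_3\big)$. Its preactivations increase, so it stays in $F_+$.

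Let $f_+$ be the output of $I_+$. The conservation law gives $|b_{I_+}|^2=(\pi_0+o(1))\mu^2$. While (20) holds on $[t_1,t_2]$, we therefore have, uniformly in time,

$$\mu^{-2}\dot f_+=\pi_0XX^\top(y-f_+)+o(1),\qquad f_+(t_1)=o(1).$$

Grönwall's inequality gives

$$r(t)=r^*+\tfrac56\exp\big(-\tfrac92\pi_0\mu^2t\big)\mathbf 1+o(1).\tag{21}$$

The main term satisfies (20) with a positive margin depending only on $T$. Hence (20) and (21) hold up to $t_2$ for large $m$. Integrating $X\dot u_k=b_kXX^\top r$ over $[t_1,\mu^{-2}]$ shows that

$$u_k(t_2)^\top x_i\ge c_2b_k^0/\mu^2\qquad(k\in I_+,\ i=1,2,3),\tag{22}$$

with $c_2>0$ independent of $T$.

*Step 4: the aligned neurons stay in $F_+$.* We use the identity

$$L=\tfrac1{12}-\langle r^*,f\rangle+\tfrac12|e+r^*|^2.$$

Let $\varepsilon>0$ be a small constant. By (21), we can choose $T$ so that $L(t_2)\le\frac1{12}+\varepsilon^2$ and $\langle r^*,f(t_2)\rangle<\varepsilon^2$ for large $m$. The constants in the rest of this step do not depend on $\varepsilon$ or $T$.

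Let $t_3\in(t_2,\infty]$ be the first time at which $\langle r^*,f\rangle=\varepsilon^2$ or a neuron of $I_+$ leaves $F_+$. On $[t_2,t_3)$, the identity gives

$$|L-\tfrac1{12}|\le\varepsilon^2,\qquad|e+r^*|\le2\varepsilon.\tag{23}$$

For small $\varepsilon$, every cell with $A_F^\top r^*\ne0$ has $|A_F^\top e|\ge c$ on this interval. For these cells,

$$\int_{t_2}^{t_3}B_F|A_F^\top e|\le C\int_{t_2}^{t_3}G^2\le C\varepsilon^2.$$

Theorem 1(a) with $n=3$, together with (8) and (16), gives $\int_{t_2}^{t_3}|p|\le C\varepsilon^{1/4}$.

Now apply Lemma A.2 to $v=e+r^*$ and the family $\{F:A_F^\top r^*=0\}$, treating the other cells as forcing. This family contains $F_+$, and $B_{F_+}\ge c\mu^2$. Therefore

$$\int_{t_2}^{t_3}|X^\top e|\le C\varepsilon^{1/4}/\mu^2.$$

For $k\in I_+$, we have $|\dot b_k|\le Cb_k$ before $t_2$, and $|\dot b_k|\le b_k|X^\top e|$ on $[t_2,t_3)$. Thus $b_k\le2b_k^0$ for large $m$, and $u_k$ moves by at most $C\varepsilon^{1/4}b_k^0/\mu^2$ on $[t_2,t_3)$. For small $\varepsilon$, it keeps half of the margin in (22).

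Consequently, if $t_3<\infty$, all neurons of $I_+$ are still in $F_+$ at $t_3$, and $\langle r^*,f(t_3)\rangle=\varepsilon^2$. The contribution of $I_+$ to this inner product is zero, and that of $I_-$ is nonpositive. By (9), at time $t_3$,

$$\varepsilon^2\le\sum_{k\in I_0}b_k\langle r^*,z_k\rangle\le C\big(\mu s^{-3/2}\log^2m+|u|\big)|u|.\tag{24}$$

*Step 5: conclusion.* Fix $\varepsilon$ so small that, in addition, $2\varepsilon\le\delta_0|r^*|$ and no element of $\mathcal C\setminus\{\frac1{12}\}$ lies within $\varepsilon^2$ of $\frac1{12}$.

If $\gamma>2$, then $I_0$ is empty with probability tending to one, by (19). The first inequality in (24) is then impossible, so $t_3=\infty$. By (23) and Theorem 1(b), $L(\infty)=\frac1{12}$. This proves (c).

If $\gamma<2$, let $\zeta=c_1/(sT)$. Since $m\zeta\to\infty$, the set $N(r^*,\zeta)$ is nonempty with probability tending to one. By Lemma C.3, its neurons are $r^*$-aligned at $t_2$. By (23), Lemma A.3 applies on every compact interval $[t_2,t]$ with $t<t_3$, so (12) forces $t_3<\infty$. Then (24) gives

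$$\frac{|u(t_3)|}\nu\ge c\min\Big\{\frac1\nu,\ \frac{s^{5/2}}{\log^2m}\Big\}.$$

The right side tends to infinity and $|u^0|\asymp\nu$, which proves (b). ∎
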